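# The Operators on $L^p$ for Which the Duality Theorem Holds under Every Choice of Signs

Claude

*Autonomous unpublished manuscript*

For a finite matrix the duality theorem holds whatever the objective, whatever the right-hand side, and whichever variables and constraints are declared nonnegative, nonpositive, zero or free. Bratton[1] asked how much of the theorem survives when functions take the place of $n$-tuples. We determine the bounded operators between $L^p$ spaces, over standard $\sigma$-finite measure spaces, for which it survives for all data and all such choices of signs.

For $1<p<\infty$ they are the direct integrals of finite matrices of bounded size whose nonzero minors stay away from zero. The same classification holds when the constraints are given by an arbitrary closed subspace. For $p=1$, where we ask only that the two programs have equal values, there are more. They are the matrices of bounded tree-depth whose nonzero minors of each order stay away from zero, and their dual programs are multistage stochastic programs. In neither case is an estimate or a kernel representation assumed.

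## §1 - Programs with arbitrary signs

Let $(\Omega,\mu)$ be a standard Borel probability space, atoms being allowed. A $\sigma$-finite measure, such as counting measure on the integers, is reduced to this case by a change of density. Let $1\le p<\infty$, and let $q$ be the conjugate exponent. Closedness in $L^q$ refers to the weak-* topology, and $A^\oplus$ is the positive polar of $A$. Throughout, $V$ is a closed subspace of the real space $L^p(\Omega)$, and $W=V^\perp$.

A *sign cone* is a set
$$C=\{x: x\ge0 \text{ a.e. on } S_+,\quad x\le 0\text{ a.e. on }S_-\}.$$
The Borel sets $S_+,S_-$ may overlap and need not cover $\Omega$. The polar of a sign cone is a sign cone. Given $C$, $e\in L^p$ and $a\in L^q$, we have two programs:

(I) Maximize $\langle x,a\rangle$ subject to $x\in V$, $e-x\in C$.

(II) Minimize $\langle e,z\rangle$ subject to $z\in C^\oplus$, $z-a\in W$.

An infeasible (I) has value $-\infty$, and an infeasible (II) has value $+\infty$. The value of (I) never exceeds that of (II). A *solution* is an optimal solution.

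Suppose that $\Omega$ is the disjoint union of $X$ and $Y$, and that $V$ is the graph of an operator $T:L^p(X)\to L^p(Y)$. One choice of $C$ then gives the usual constraints $x\ge0$, $Tx\le b$ and $y\ge 0$, $T'y\ge a$. The other choices reverse some inequalities, turn them into equations, or omit them.

**Def. 1** - $V$ is *totally closed* when $V+C$ and $W+C^\oplus$ are closed for every sign cone $C$.

In Bratton's terms, $V$ is both of type $Q$ and of type $\varepsilon$ for each of these orderings.

**Def. 2** - $T$ is a *block operator* when, up to lattice isometries of $L^p(X)$ and $L^p(Y)$, it is a finite direct sum of operators
$$L^p(\Theta;\ell_p^n)\to L^p(\Theta;\ell_p^m),\qquad x(\theta)\mapsto M(\theta)x(\theta).$$
Here $m,n\ge0$, the matrix function $M$ is bounded and measurable, and the nonzero minors of the $M(\theta)$ are bounded away from zero.

**Def. 3** - A *matrix* of $T$ is a Borel function $t(i,j)$, defined for *rows* $i$ and *columns* $j$ in conull subsets of $Y$ and $X$, with finitely many nonzero entries in each column, such that for every bounded Borel $y$
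$$T'y(j)=\sum_i t(i,j)\,y(i)\quad\text{a.e.}$$
The *incidence graph* joins $i$ to $j$ when $t(i,j)\neq0$.

For $A\subset X$ and $B\subset Y$, the *corner* $T_{BA}$ is the operator $x\mapsto 1_BTx$ from $L^p(A)$ to $L^p(B)$. If $T$ has a matrix, then $T_{BA}=0$ exactly when almost every column in $A$ vanishes on $B$. In particular, the columns adjacent to a null set of rows form a null set. Whenever we delete a null set of rows, we delete these columns too.

**Theorem 1** - *Let $1<p<\infty$, and let $V$ be a closed subspace of $L^p(\Omega)$. The following are equivalent.*

*(a) $V$ is totally closed.*

*(b) For all $C,e,a$, the two programs have the same value, unless both are infeasible.*

*(b′) For all $C,e,a$, if one program has a solution, so has the other.*

*(c) Condition (b) holds, and both programs have solutions whenever the value is finite. The solution of (II) can be taken with $\|z\|\le\kappa\|a\|$, where $\kappa$ depends only on $V$.*

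*(d) For some partition $\Omega=X\cup Y$, the space $V$ is the graph of a block operator.*

*If $V$ is given as the graph of a bounded operator $T$, then (d) holds if and only if $T$ itself is a block operator.*

**Theorem 2** - *Let $V$ be the graph of a bounded operator $T:L^1(X)\to L^1(Y)$. Then (a) and (b) are equivalent to each other and to each of the following.*

*(c₁) Condition (b) holds, and whenever the value is finite, (II) has a solution with $\|z\|\le\kappa\|a\|$, where $\kappa$ depends only on $T$.*

*(d₁) $T$ has a matrix such that the paths in the incidence graph have bounded length and, for each $k$, the nonzero minors of order $k$ are bounded away from zero.*

Remarks - 1. Bounded path length is the same as bounded tree-depth. Lemma 10 arranges the rows of such a matrix in a scenario tree of finite height, possibly with a continuum of branches. Each constraint of (II) involves only the variables along one branch. This is the sense in which (II) is a multistage stochastic program.

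2. The operator $Tx(s)=\int_0^1x(s,s')\,ds'$ satisfies (b) for $p=1$ and for no larger $p$. The transportation operator, which takes both marginals, satisfies it for no $p$.

3. Program (I) need not have a solution in Theorem 2. An example is the maximization of $\int_0^1 s\,x(s)\,ds$ subject to $x\ge0$, $\int x\le1$.

4. Condition (b) counts an infinite gap as a failure, as Bratton's question does. The theorems do not classify the operators that are free only of finite gaps, or those that behave well for a single cone.

It has long been known that the two values can differ, and the classical remedies are closedness or interiority conditions on the given program.[2] Mirkil and Klee[3] fixed a finite-dimensional cone and let the subspace vary; here the subspace is fixed and the cone varies. The nearest structure theorems known to me are discrete. Casazza[4] described, in the language of frames, the subspaces of $\ell^2$ whose restrictions to all sets of coordinates are closed. Briański, Koutecký, Král', Pekárková and Schröder[5] proved that a finite rational matrix with circuits of bounded $\ell^1$ norm is row-equivalent to one of bounded dual tree-depth. In our setting the matrix and the bounds must first be shown to exist.

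The standard results used below are listed as (A1)–(A6) in the appendix.

## §2 - First consequences

Each of (b) and (b′) implies (a). If $a$ lies in the closure of $W+C^\oplus$ and $e=0$, then $x=0$ solves (I). So (II) is feasible, which says that $a\in W+C^\oplus$. If $e$ lies in the closure of $V+C$ and $a=0$, then $z=0$ solves (II). So (I) is feasible, which says that $e\in V+C$.

Clearly (c) implies (b) and (b′), and (c₁) implies (b). It remains to deduce (c), (c₁) from (d), (d₁), and to deduce the latter from (a).

Write $L(S)$ for the functions vanishing off $S$. Put $V_S=V\cap L(S)$, and let $V|S$ be the space of restrictions to $S$ of the elements of $V$. Both are regarded as subspaces of $L^p(S)$. The spaces obtained by repeating these operations are the *reductions* of $V$. The graph, kernel and range of a corner of $T$ are reductions of the graph of $T$.

**Lemma 1** - *The reductions of a totally closed space are closed and totally closed. The annihilators of $V_S$ and $V|S$ are $W|S$ and $W_S$. If $p>1$, then $W$ is totally closed.*

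For a sign cone $C$ in $L(S)$ we have
$$V_S+C=(V+C)\cap L(S),\qquad V|S+C=\bigl(V+(C\oplus L(S^c))\bigr)\cap L(S),$$
and likewise for $W$. All these sets are therefore closed. The rest follows from the bipolar theorem. Q.E.D.

**Lemma 2** - *Let $V$ be totally closed.*

*(1) Let $U$ be $V$ or $W$, and let $u\in U$ have support $S$ and sign $\sigma$. There is a $\kappa$ such that each $f\in L(S)$ admits a $u'\in U_S$ with $\sigma u'\ge|f|$ and $\|u'\|\le\kappa\|f\|$.*

*(2) If $C$ is a sign cone with $V\cap C=\{0\}$, there is a $\kappa$ such that $\|x\|\le\kappa\, d(x,C)$ for all $x\in V$.*

*(3) If $V$ has finite dimension, it is supported by finitely many atoms.*

For (1), let $P=\{f\in L(S):\sigma f\ge0\}$. The closed set $U_S-P$ contains every $f$ with $|f|\le n|u|$ for some $n$. It is therefore all of $L(S)$, and we apply (A1) to $\sigma|f|$.

For (2), the set $W+C^\oplus$ is closed and dense. By (A1), each $a\in L^q$ is congruent modulo $W$ to some $z\in C^\oplus$ with $\|z\|\le\kappa\|a\|$. Hence $-\langle x,a\rangle=-\langle x,z\rangle\le\kappa\|a\|\,d(x,C)$.

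For (3), take $u\in V$ of maximal support $S$. If $S$ is not a finite set of atoms, it carries unit vectors $f_n$ whose supports have measure tending to zero. By (1) they are dominated in modulus by a bounded sequence in $V$. This sequence is relatively compact in $L^p$, which is impossible. Q.E.D.

## §3 - A sufficient condition

Consider the following property.

(R) There is a $\kappa$ such that, whenever $z-a\in W$, some $z'$ lying pointwise between $0$ and $z$ satisfies $z'-a\in W$ and $\|z'\|\le\kappa\|a\|$.

**Prop. 1** - *Property (R) implies (b). It also implies that (II) has a solution with $\|z\|\le\kappa\|a\|$ whenever the value is finite.*

Suppose first that (I) is feasible. Subtracting a feasible point from $e$ changes both values by the same amount, so we may assume $e\in C$. Then $ez\ge0$ pointwise for $z\in C^\oplus$. Thus replacing $z$ by $z'$ preserves feasibility and does not raise the cost. By weak-* compactness and the Krein–Šmulian theorem, the convex cone
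$$\{(\alpha,a):\ \text{some } z\in C^\oplus \text{ has } z-a\in W,\ \langle e,z\rangle\le\alpha\}$$
is closed.

We now argue as in the theorem of Hurwicz and Bratton.[1] By the bipolar theorem, $(\alpha,a)$ belongs to this cone if $s\alpha\ge\langle x,a\rangle$ whenever $s\ge0$, $x\in V$ and $se-x\in C$. Let $\alpha$ be the value of (I), assumed finite. The inequality holds for $s>0$ by definition. It holds for $s=0$ because all positive multiples of $x$ are then feasible. So (II) attains the value $\alpha$, and (R) gives the bound on $z$. If the value of (I) is $+\infty$, so is that of (II).

Next we show that $V+C$ is closed. Let $e$ lie in its closure, and put $\rho=\kappa\,d(e,C)$. Take $z\in C^\oplus$, any $a\in z+W$, and $z'$ as in (R). Since $z-z'\in W\cap C^\oplus$ and $z'\in C^\oplus$,
$$\langle e,z\rangle\ge\langle e,z'\rangle\ge-\rho\|a\|.$$
Thus $\langle e,z\rangle\ge-\rho\,d(z,W)$ on $C^\oplus$. By separation, $e$ lies in the closure of $C+\{x\in V:\|x\|\le\rho\}$. Hence some $x_1\in V$ has $\|x_1\|\le\rho$ and $d(e-x_1,C)\le\frac12d(e,C)$. Repeating this gives a convergent series with $e-\sum x_n\in C$.

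Finally, suppose that (I) is infeasible. Since $V+C$ is closed, some $w\in W\cap C^\oplus$ has $\langle e,w\rangle<0$. If (II) is feasible, its value is then $-\infty$. Q.E.D.

An *elementary vector* of a space of finitely supported vectors is a nonzero element of minimal support. Call the space *$\kappa$-balanced* if every elementary vector $\xi$ satisfies $|\xi|_1\le\kappa|\xi_i|$ for each $i$ in its support. The next lemma is a form of the usual proximity argument.[6]

**Lemma 3** - *Let $U\subset\mathbb R^n$ be $\kappa$-balanced, and let $z-a\in U^\perp$. Then some $z'$ between $0$ and $z$ satisfies $z'-a\in U^\perp$ and $|z'|_\infty\le\kappa|a|_\infty$.*

Let $\bar z$ be $z$ truncated at $\pm\kappa|a|_\infty$. If the box between $0$ and $\bar z$ misses $a+U^\perp$, then some $\xi\in U$ has
$$\langle\xi,a\rangle>\sum_i(\xi_i\bar z_i)^+.$$
Both sides are additive over sums without cancellation, so by (A3) we may take $\xi$ elementary. The left side is then at most $\kappa|a|_\infty|\xi_i|$ for each $i$ in the support of $\xi$. So no coordinate with $\xi_iz_i>0$ has been truncated. The right side is therefore at least $\langle\xi,z\rangle=\langle\xi,a\rangle$, a contradiction. Q.E.D.

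This proves that (d) implies (c). By (A3), the graphs of the matrices $M(\theta)$ are balanced with a common constant. Apply Lemma 3 for each $\theta$, choosing the $z'$ of least Euclidean norm so that the result is measurable. The dimensions are bounded, so (R) follows. The same applies to $W$, which is the graph of $-T'$. Exchanging $V$ and $W$ exchanges the two programs, so (I) is solvable too.

## §4 - The existence of bases

In this section and the next, $1<p<\infty$ and $V$ is totally closed.

**Def. 4** - A set $B$ is *free* for $V$ when $V|B=L(B)$, that is, when $W_B=0$. It is *determining* when $V_{B^c}=0$. It is a *basis* when it is both.

Thus $B$ is a basis for $V$ exactly when $B^c$ is a basis for $W$. If $B$ is free for $V$ and $B'$ is free for $V_{B^c}$, then $B\cup B'$ is free for $V$.

**Prop. 2** - *Every totally closed subspace has a basis.*

The proof needs three lemmas. Let $\lambda(B)$ be the least constant such that
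$$d(x,V_{B^c})\le\lambda(B)\,\|1_Bx\|\qquad(x\in V).$$
It is finite because $V|B$ is closed.

**Lemma 4** - *For every nonvoid family of sets there are a member $B_0$ and numbers $\delta,\kappa>0$ such that $\lambda(B)\le\kappa$ for all members $B$ with $\mu(B\triangle B_0)<\delta$.*

Let $\mu(B_n\triangle B)\to0$ and $\lambda(B_n)\le c$. For $x\in V$, choose $x_n\in V$ vanishing on $B_n$ with $\|x-x_n\|\le c\|1_{B_n}x\|$. A weak cluster point $x'$ vanishes on $B$, since $q<\infty$, and it satisfies $\|x-x'\|\le c\|1_Bx\|$. So $\lambda$ is lower semicontinuous on the measure algebra. Now apply Baire's theorem to the closure of the family. Q.E.D.

**Lemma 5** - *If $p\le2$ and $V\ne0$, then $V$ has a free set of positive measure.*[7]

After restricting to the support of $V$ and changing signs, we may assume that $V$ contains a function $u>0$. Every nonzero $y\in W$ then takes both signs. By Lemma 2(2), $\|y\|\le\kappa\|y^-\|$ on $W$. Hence
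$$\Phi(y)=2\kappa^q\|y^-\|^q-\|y\|^q\ \ge\ \|y\|^q\qquad(y\in W).$$
By (A2) there is a continuous linear form $\ell\neq0$ on $W$ such that $\Phi-\ell$ attains its minimum, at $y$ say. The minimum is negative, since $\Phi$ is homogeneous of degree $q>1$. So $y\ne0$, and $\{y\ge c\}$ has positive measure for some $c>0$.

We claim that this set is free. Otherwise it supports a nonzero $h\in W$. Since $q\ge2$, we have $|\alpha+\beta|^q+|\alpha-\beta|^q\ge2|\alpha|^q+2|\beta|^q$. Therefore, for $s>0$,
$$0\le\Phi(y+sh)+\Phi(y-sh)-2\Phi(y)\le 2s^q\Bigl(\kappa^q\int_{\{s|h|>c\}}|h|^q\,d\mu-\|h\|^q\Bigr).$$
The right side is negative for small $s$. Q.E.D.

**Lemma 6** - *Let $Z$ be totally closed in $L^r$, where $2\le r<\infty$. If some sets $R_n$ decreasing to the void set are all determining for $Z$, then $Z=0$.*

Suppose $Z\ne0$. By Lemma 2(3), $Z$ has infinite dimension.

*The case $r=2$.* Apply Lemma 4 to the free sets of $Z$, obtaining $D_0,\delta,\kappa$. Let $D$ be free with $\mu(D\triangle D_0)<\delta/2$, and let $\mu(R_n)<\delta/2$. The free sets between $D$ and $D\cup R_n$ have $\lambda\le\kappa$. By weak compactness, an increasing union of such sets is free. So there is one, $D_n$, that is maximal up to null sets.

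If $Z_{D_n^c}$ were nonzero, so would be its restriction to $R_n\setminus D_n$, and Lemma 5 would enlarge $D_n$. Hence $D_n$ is a basis. Every $z\in Z$ vanishing on $D$ thus satisfies $\|z\|\le\kappa\|1_{R_n}z\|\to0$.

We have shown that every free set within $\delta/2$ of $D_0$ is a basis. In particular $L(D_0)$ has infinite dimension, so $D_0$ has a subset of positive measure less than $\delta/2$. Removing it leaves a free set that is not determining, a contradiction.

*The case $r>2$.* Apply Lemma 4 to all sets, obtaining $B_0,\delta,\kappa$. If $\mu(B\triangle B_0)<\delta/2$, then $\|z\|\le\kappa\|1_{B\cup R_n}z\|$ for all $z\in Z$ and large $n$. Hence $\|z\|\le\kappa\|1_Bz\|$. For $\|z\|=1$ take $B=B_0\setminus\{|z|>c\}$, where $c^{-r}<\delta/2$. This gives $1\le\kappa^rc^{r-2}\|z\|_2^2$. So $Z$ is isomorphic to a Hilbert space.

We may again assume that $Z$ contains a function $u>0$. Let $r'<2$ be conjugate to $r$. By Lemma 2(1), $\|s\|_{r'}\le\kappa'\|s\|_{Z'}$ for every $s\ge0$ in $L^{r'}$. Take disjointly supported unit vectors $s_k\ge0$ in $L^{r'}$. They tend weakly to zero in $Z'$, which is isomorphic to a Hilbert space. Along a subsequence, therefore,
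$$n^{1/r'}=\|s_1+\dots+s_n\|_{r'}\le\kappa'\|s_1+\dots+s_n\|_{Z'}=O(\sqrt n).$$
This is false. Q.E.D.

To prove Prop. 2 we may exchange $V$ and $W$, and so assume $p\le2$. Let free sets $B_n$ increase to $B$. The sets $B\setminus B_n$ are determining for $W_B$. By Lemma 6, $W_B=0$, so $B$ is free. Hence there is a maximal free set $B$, and Lemma 5 shows that $V_{B^c}=0$. Q.E.D.

## §5 - The decomposition into blocks

We now deduce (d) from (a). Apply Lemma 4 to the family of bases, obtaining a basis $X$ and numbers $\delta,\kappa$. Put $Y=X^c$. Then $V$ is the graph of a bounded operator $T:L^p(X)\to L^p(Y)$. If a corner $T_{BA}$ is invertible, then $(X\setminus A)\cup B$ is a basis. Hence
$$\|T_{BA}^{-1}\|\le\kappa\quad\text{for every invertible corner with }\mu(A\cup B)<\delta.\tag{1}$$

Every nonzero corner $T_{BA}$ contains a nonzero invertible corner. Indeed, by Prop. 2 its range has a basis $B'$, and the kernel of $T_{B'A}$ has a basis $A''$. Then $T_{B',A\setminus A''}$ is bijective.

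Fix a finite set $G$ of atoms such that the other atoms have total mass less than $\delta/2$.

*Bounded degree.* Let $\Gamma(B)$ be the support of the subspace $T'L^q(B)$. We claim that there is a $d$ with the following property: if $B_1,\dots,B_k$ are disjoint and $\bigcap\Gamma(B_l)$ has positive measure, then $k\le d$.

If the intersection contains an atom $j\in G$, then $T1_{\{j\}}$ is nonzero on each $B_l$. Its support is finite by Lemma 2(3), and this bounds $k$.

Otherwise choose $A$ in the intersection with $0<\mu(A)<\delta/2$. Treat in turn the sets $B_l$ that miss $G$. Each is a finite union of sets of measure less than $\delta/2$, one of which forms a nonzero corner with $A$. Pass to an invertible corner inside it. This shrinks $A$ to a set of positive measure on which, by (1),
$$\|1_{B_l}Tx\|\ge\|x\|/\kappa\qquad(x\in L^p(A)).$$
At the end we obtain $k-|G|\le(\kappa\|T\|)^p$. The claim follows, and it holds equally with $T$ and $T'$ exchanged.

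*The matrix.* Regard $X$ and $Y$ as Borel subsets of the Cantor set. For almost every $j$, the cylinders $Q$ with $j\in\Gamma(Q)$ form a tree with at most $d$ branches. These end at points $\tau_k(j)$ that are Borel functions of $j$. The function $Q\mapsto T'1_Q(j)$ is additive and vanishes on cylinders missing these points. Hence
$$T'y(j)=\sum_k t_k(j)\,y(\tau_k(j))$$
for indicators of cylinders. By the monotone class theorem the formula holds a.e. for every bounded Borel $y$. So $T$ has a matrix $t$ with at most $d$ nonzero entries in each column.

In the same way $Tx(i)=\sum_jt^*(i,j)x(j)$, with at most $d$ nonzero entries in each row. For a cylinder $Q$, let $B$ be the set of rows in which $t^*$ vanishes on $Q$. Then $T_{BQ}=0$, so almost every column of $t$ in $Q$ vanishes on $B$. Letting $Q$ vary, we find that for almost every $j$, $t(i,j)\neq0$ implies $t^*(i,j)\ne0$. The converse holds for almost every $i$.

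Delete the exceptional null sets. Then repeatedly delete the columns with an entry of $t$ in a deleted row, and the rows with an entry of $t^*$ in a deleted column. Only a null set is lost. The remaining incidence graph has degree at most $d$, and the neighbors of any null set form a null set. In particular, the neighbors of an atom are atoms.

*Bounded components.* Suppose that the columns which begin an induced path $j_1,i_1,j_2,\dots,i_{n-1},j_n$ avoiding $G$ have positive measure. By (A6) there is a Borel family of such paths, of positive measure, whose members are pairwise disjoint and nonadjacent. Shrink it so that the entries and the Radon–Nikodym derivatives along the paths are bounded above and away from zero. Shrink it further so that it covers measure less than $\delta$; in the atomic case a single path will do.

Let $A_k,B_k$ be the sets swept out by $j_k,i_k$. The corners $T_{B_kA_k}$ and $T_{B_kA_{k+1}}$ are invertible, and the other $T_{B_kA_l}$ vanish. So there is an $x=x_1+\dots+x_n\neq0$, with $x_k\in L^p(A_k)$, such that $Tx=0$ on every $B_k$.

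For $1<k<n$, apply (1) to the triangular corner with columns $A_1,\dots,A_k$ and rows $B_1,\dots,B_k$. It gives
$$\|x_1+\dots+x_k\|\le\kappa\|T\|\,\|x_k\|.$$
Reversing the path gives the same bound for $x_k+\dots+x_n$. Thus $\|x\|\le2\kappa\|T\|\|x_k\|$. Summing $p$-th powers, we obtain $n-2\le(2\kappa\|T\|)^p$.

A large connected graph of bounded degree contains a long induced path starting at any given vertex. So, off a null set, the components left after removing $G$ have bounded size. Since $G$ is finite, the components of the whole graph have bounded size too.

*The minors.* Enumerate the rows and columns of each component in a Borel manner, and absorb the $p$-th roots of the Radon–Nikodym derivatives into the functions. This puts $T$ in the form of Def. 2, with $\|M(\theta)\|\le\|T\|$ a.e.

For almost every component missing $G$, each nonsingular submatrix of $M(\theta)$ has an inverse of norm at most $\kappa$. Otherwise a small set of such $\theta$, on which these inverses are bounded, would contradict (1). Only finitely many components meet $G$. Hence the nonzero minors are bounded away from zero, and (d) holds.

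Suppose finally that $V$ is also the graph of a given operator over another set $X_0$. After a finite splitting of each $\Theta$, the set $X_0$ corresponds to a fixed set of coordinates, and almost every fiber of $V$ is a graph over these. The minors of the new matrices are, up to sign, quotients of minors of $M(\theta)$, the empty minor being $1$. So the given operator is a block operator. Theorem 1 is proved.

## §6 - The matrix of an operator on $L^1$

In this section and the next, $p=1$ and the graph $V$ of $T$ is totally closed. The proof of Lemma 4 is no longer available, and we proceed differently.

**Prop. 3** - *$T$ has a matrix whose nonzero entries are bounded away from zero and which satisfies $\sum_i|t(i,j)|\le\|T\|$. In particular, for some $d$, each column has at most $d$ neighbors.*

Regard $Y$ as a subset of the Cantor set. For almost every $j$, the function $Q\mapsto T'1_Q(j)$ on clopen sets extends to a signed measure $\nu_j$ of variation at most $\|T\|$. This is the standard representation[8]
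$$T'y(j)=\int y\,d\nu_j,\qquad \|T_{BA}\|=\operatorname*{ess\,sup}_{j\in A}|\nu_j|(B).$$

Lemma 2(1) has two consequences.

(i) *For an atom $b$, the nonzero values of $\nu_j(\{b\})$ are essentially bounded away from zero.* Apply the lemma to $u=(-T'1_{\{b\}},1_{\{b\}})\in W$ and $f=1_S$. The resulting $u'$ is a multiple of $u$.

(ii) *For fixed $A$, the nonzero values of $\|T_{BA}\|$ are bounded away from zero.* Apply the lemma to an element of $V_{A\cup Y}$ of maximal support $S$. If $T_{BA}\ne0$, then $f=1_{B\cap S}\neq0$. We obtain $x\in L^1(A)$ with $\|T_{BA}x\|\ge\|f\|\ge\|x\|/\kappa$.

Call a set *faint* if, for every $\epsilon>0$, it has a Borel subset $B$ such that $0<|\nu_j|(B)<\epsilon$ for a set of $j$ of positive measure. We show that the Cantor set is not faint.

If the union of two Borel sets is faint, so is one of them. So if the Cantor set were faint, there would be faint cylinders $Q_m$ shrinking to a point $b$. The set $\{b\}$ is not faint, by (i) if $b$ is an atom and trivially otherwise. Hence each $Q_m\setminus\{b\}$ is faint. A subset witnessing this for a given $\epsilon$ can be shrunk so as to avoid a neighborhood of $b$. We thus obtain disjoint sets $B_n$, and sets $A_n$ of positive measure, with
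$$0<|\nu_j|(B_n)<2^{-n}\qquad(j\in A_n).$$

Since $\ell^1$ is separable, we can shrink $A_n$ so that the sequence $(|\nu_j|(B_m))_m$ stays within $2^{-n}$ of one of its values $\alpha^n$ as $j$ runs over $A_n$. Along a subsequence, $\alpha^n_m\to\alpha_m$ for each $m$, and $\sum\alpha_m\le\|T\|$. Choose $n_1<n_2<\cdots$ in this subsequence so that
$$\alpha^{n_l}_{n_k}<1/k,\qquad \alpha^{n_k}_{n_l}<\alpha_{n_l}+1/l\qquad(l<k).$$
For $A=\bigcup_l A_{n_l}$, the norms $\|T_{B_{n_k}A}\|$ are positive and tend to zero. This contradicts (ii).

There is therefore a $\delta>0$ such that, for almost every $j$, no clopen set has $|\nu_j|$-measure in $(0,\delta)$. Every point of the support of $\nu_j$ then has $|\nu_j|$-mass at least $\delta$. Q.E.D.

## §7 - Paths and minors

A Borel set of tuples of vertices is *negligible* if some null set contains a coordinate of each tuple. Such a set disappears when a null set is deleted. The next lemma represents a sequence of non-negligible sets by a countable submatrix.

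**Lemma 7** - *Let $R_1,R_2,\dots$ be non-negligible Borel sets of tuples of distinct vertices. One can choose a tuple from each $R_n$ so that the following holds. Let $F_n$ consist of the $n$-th tuple and the neighbors of its columns, and let $H$ be the induced graph on $\bigcup F_n$. Then a vertex lying in two of the $F_n$ is an atom.*

*Moreover, given numbers $\eta_h>0$, there are disjoint Borel sets $N_h$ $(h\in H)$, with $N_h=\{h\}$ for atoms, and random points $\omega_h\in N_h$ with laws absolutely continuous with respect to $\mu$, such that for each column $h\in H$:*

*(∗) Every $j\in N_h$ has exactly one neighbor in $N_g$ for each neighbor $g$ of $h$, and has no other neighbors. The corresponding entry is within $\eta_h$ of $t(g,h)$. For $j=\omega_h$, this neighbor is $\omega_g$.*

By (A4), $R_n$ carries a probability $\pi_n$ with absolutely continuous marginals. This property is preserved by conditioning on events of positive probability, and by appending the neighbors of the columns. After appending them, condition so that the incidence graph on the positions is constant. Condition further so that each coordinate is either a fixed atom or never an atom.

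For $n=1,2,\dots$ in turn, condition $\pi_n$ so that its nonatomic coordinates lie in disjoint sets containing no atoms. Take the union $U_n$ of these sets so small that, for each $m<n$, a $\pi_m$-random tuple meets $U_n$ with probability less than $2^{-n}$. Afterwards condition each $\pi_m$ to avoid all later $U_n$, and remove these from its sets. The sets attached to all nonatomic positions are now disjoint.

Choose for each $n$ a tuple with these properties whose array of entries lies in the support of the law of that array. Almost every tuple qualifies. Given the $\eta_h$, condition $\pi_n$ on the entries being sufficiently close to the chosen ones. Take the random tuples independent, and cut down each set of columns to the points that satisfy the first two sentences of (∗). Q.E.D.

A *petal* in $H$ consists of a finite set $A$ of columns and a set $B$ of $|A|-1$ rows, such that the kernel of the submatrix $t_{BA}$ is spanned by a vector $\xi$ without zero coordinates. We normalize $|\xi|_1=1$.

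**Lemma 8** - *Let $(A_n,B_n)$ be petals in $H$, with vectors $\xi^n$. Suppose that the $A_n$ are disjoint and that $A_n$ is not adjacent to $B_m$ for $m\ne n$.*

*(1) Let $r_n$ be rows of $H$ outside $\bigcup B_m$. Suppose that they are all the same atom, or else that $r_n$ is not adjacent to $A_m$ for $m\neq n$. Then the nonzero numbers among the $v_n=(t\xi^n)(r_n)$ are bounded away from zero.*

*(2) Let $K$ be a finite set of atomic rows of $H$ outside $\bigcup B_m$. Then the vectors $v_n=(t\xi^n)|K$ lie on finitely many rays.*

Call $x\in L^1(X)$ *admissible* if it satisfies three conditions: it vanishes off the sets $N_h$ with $h\in\bigcup A_n$; it has $\xi^n_hx\ge0$ on $N_h$ for $h\in A_n$; and $Tx$ vanishes on the sets $N_g$ with $g\in\bigcup B_n$. These are sign conditions on $(x,Tx)$.

For admissible $x$ put $m_h=\int_{N_h}x$. By (∗),
$$\int_{N_g}Tx=\sum_h\bar t(g,h)\,m_h.$$
Here $\bar t(g,h)$ is an average of entries. It is within $\eta_h$ of $t(g,h)$, and it vanishes when $t(g,h)$ does. If the $\eta_h$ are small, it follows that $(m_h)_{h\in A_n}=c_n\bar\xi^n$, where $c_n\ge0$ and $\bar\xi^n$ is a unit vector close to $\xi^n$. Note that $\sum c_n=\|x\|$.

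Define $\bar v_n$ from $\bar t$ and $\bar\xi^n$ as $v_n$ is defined from $t$ and $\xi^n$. Since the $A_n$ are disjoint, we can prescribe the accuracy of $\bar v_n\approx v_n$ separately for each $n$, uniformly in $x$.

Conversely, let $\xi^n(\omega)$ be the unit kernel vector, near $\xi^n$, of the submatrix at the random points. Let $x_n$ be the density of the measure
$$\mathbb E\sum_{h\in A_n}\xi^n_h(\omega)\,\delta_{\omega_h}.$$
Then $Tx_n$ is the density of $\mathbb E\sum_g(t\xi^n(\omega))(\omega_g)\,\delta_{\omega_g}$. So $x_n$ is admissible and has norm $1$.

Suppose that (1) fails. After passing to a subsequence and changing signs, $0<v_n\to0$. Arrange that $v_n/2<\bar v_n<2v_n$. Let $C$ be the sign cone expressing admissibility together with vanishing on all the $N_{r_n}$. For an element of $V\cap C$ we have $\sum c_n\bar v_n=0$, so $V\cap C=\{0\}$. But $(x_n,Tx_n)$ is within $2v_n$ of $C$. This contradicts Lemma 2(2).

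Suppose that (2) fails. Along a subsequence, the Euclidean unit vectors $u_n=v_n/|v_n|$ converge to a vector $u$ different from all of them, and $(u_n-u)/|u_n-u|$ converges to some $w$. Then $\langle u,w\rangle=0$, and after dropping finitely many terms, $\langle u_n,w\rangle>0$. Arrange that $\langle\bar v_n,w\rangle>0$ and $|\bar v_n-v_n|<|v_n|/n$.

Consider the cone of vectors $(\int_{\{b\}}Tx)_{b\in K}$ with $x$ admissible. It is a copy of $(V-C)\cap L(K)$, where $C$ expresses admissibility and vanishing on $K$. So it is closed, and the $x_n$ show that it contains $u$. But each of its nonzero elements has the form $\sum c_n\bar v_n$ and has positive product with $w$. This is a contradiction. Q.E.D.

Call a graph *long* if it has arbitrarily long paths.

**Lemma 9** - *A long bipartite graph in which every column has at most $d$ neighbors contains induced paths of lengths tending to infinity that are pairwise disjoint and nonadjacent.*

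It suffices to find, for a given $\ell\ge2$, an induced path with $\ell$ vertices whose removal, together with its neighbors, leaves a long graph. Suppose there is none. Call the induced paths with $\ell$ vertices *segments*. For a segment $P$, let $R(P)$ be the set of rows adjacent to its columns. This set contains the rows of $P$ and has at most $d\ell$ elements.

By our supposition, every sufficiently long path avoiding $P\cup R(P)$ has a column adjacent to a row of $P$. We prove the following by induction on $k$. It is absurd for $k>d\ell$.

*For every segment $P$ and finite set $F$, there is a segment $Q$ that is disjoint from $F$, has a column adjacent to a row of $P$, and satisfies $|R(Q)\setminus F|\ge k$.*

We may assume $F\supset P\cup R(P)$. The graph remains long when $F$ is removed, and by (A5) it then has arbitrarily long induced paths. This gives the case $k=0$.

Assume the statement for $k$. Take a segment $Q_0$ disjoint from $F$. Obtain $Q_{s+1}$ by applying the statement to $Q_s$ and to
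$$F_s=F\cup\bigcup_{r\le s}\bigl(Q_r\cup R(Q_r)\bigr).$$
The segments $Q_1,Q_2,\dots$ are disjoint, and consecutive ones are adjacent. Their union therefore contains arbitrarily long paths, so some $Q_{s+1}$ has a column adjacent to a row of $P$. Now $R(Q_{s+1})$ contains $k$ rows outside $F_s$. It also contains a row of $Q_s$, which lies in $F_s\setminus F$. This is the statement for $k+1$. Q.E.D.

We can now deduce (d₁) from (a).

*The paths.* Suppose that, for every $n$, the set $R_n$ of paths with $n$ vertices is non-negligible. The graph $H$ of Lemma 7 is then long. Lemma 9 provides disjoint, nonadjacent induced paths $i_0,j_1,i_1,\dots,j_m,i_m$ with $m\to\infty$.

On such a path, the vectors on $j_1,\dots,j_m$ annihilated by the rows $i_1,\dots,i_{m-1}$ are the multiples of one vector without zero coordinates. Let its coordinate of least modulus be at $j_k$. Reversing the path if necessary, assume $k\ge m/2$. The columns $j_1,\dots,j_k$ and the rows $i_1,\dots,i_{k-1}$ form a petal, and
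$$0<|(t\xi)(i_k)|\le\|T\|/k.$$
This contradicts Lemma 8(1). So the paths have bounded length once a null set is deleted.

*The minors.* Assume that null sets have been deleted so that the nonzero minors of order less than $k$ are bounded away from zero. Suppose that, for every $n$, the set $R_n$ of $k\times k$ submatrices with $0<|\det|<1/n$ is non-negligible. Let $M_n$ be the submatrices chosen by Lemma 7.

The sets $F_n$ have bounded size. Along a subsequence, therefore, any two of them meet in the same set $F$, which consists of atoms. We may also assume that the rows of $M_n$ in $F$ form a fixed set $K$, and that its columns in $F$ form a fixed set $A_0$. Let $B_n$ consist of the other rows of $M_n$. The columns of $M_n$ are not adjacent to $B_m$ for $m\ne n$. In particular, $A_0$ is adjacent to no $B_m$.

If $K\neq\emptyset$, put $K_n=K$. If $K=\emptyset$, then $A_0=\emptyset$ because $M_n$ is nonsingular; in this case move one row $r_n$ out of $B_n$ and put $K_n=\{r_n\}$. In both cases let $c=|K_n|$.

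Choose a set $D_n$ of $k-c$ columns of $M_n$ with $t_{B_nD_n}$ nonsingular. It is disjoint from $A_0$. For each of the other $c$ columns $h$, let $\xi^{n,h}$ be the vector on $D_n\cup\{h\}$ that equals $1$ at $h$ and is annihilated by the rows $B_n$. Put $v^{n,h}=(t\xi^{n,h})|K_n$. Elimination gives
$$\det M_n=\pm\det t_{B_nD_n}\cdot\det\,(v^{n,h})_h.\tag{2}$$
The first factor is bounded away from zero by assumption.

Number these $c$ columns. Along a subsequence, each is either a fixed member of $A_0$ or never in $A_0$. In the first case $v^{n,h}$ does not depend on $n$. In the second case the support of $\xi^{n,h}$ forms a petal with suitable rows of $B_n$, and these petals satisfy the hypotheses of Lemma 8. Since $|\xi^{n,h}|_1\ge1$, the nonzero coordinates of the $v^{n,h}$ are bounded away from zero. Their directions are finite in number, by Lemma 8(2) if $K\ne\emptyset$ and trivially otherwise.

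So the second factor of (2), being nonzero, is bounded away from zero. This contradicts $\det M_n\to0$. Hence some $R_n$ is negligible, and the induction continues. Countably many null sets are deleted in all, and (d₁) is proved.

## §8 - The stages

It remains to deduce (c₁) from (d₁). Off a null set we have $\sum_i|t(i,j)|\le\|T\|$, so each column has at most $d$ neighbors for some $d$.

**Lemma 10** - *After a null set is deleted, the rows can be partitioned into Borel sets $Y_1,\dots,Y_D$ with the following property. When $Y_1,\dots,Y_{s-1}$ are removed from the incidence graph, each component contains at most one row of $Y_s$.*

We use induction on a bound $N$ for the number of vertices on a path. If $N=1$, take $Y_1=Y$. Let $N\ge2$. By Lusin's theorem we may delete a null set so that the sets of vertices and edges are $\sigma$-compact. The relation of lying in one component is then $\sigma$-compact, and so is the set of paths with $N$ vertices.

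Two longest paths in a connected graph always meet. So in each component some set of at most $m=dN$ rows meets all the paths with $N$ vertices: if there is such a path, take the neighbors of its columns. Consider the inclusion-minimal sets of at most $m$ rows with this property. Each is obtained by repeatedly taking a path not yet met and choosing one of its rows. So a component contains at most $N^m$ of them.

The tuples enumerating these sets form a Borel set, since the existence of a path with $N$ vertices in the component of a tuple, avoiding specified coordinates, is a $\sigma$-compact condition. The coordinate projections of this Borel set are finite-to-one. By (A6), the union of all the minimal sets is Borel, and it splits into at most $mN^m$ Borel sets, each meeting each component at most once.

Take these as the first sets $Y_s$. Their removal leaves no path with $N$ vertices, and the induction applies to what remains. Later deletions of null sets can only split components. Q.E.D.

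The components at the successive stages are the nodes of the scenario tree in Remark 1.

*The finitely supported vectors $(\xi,t\xi)$ form a balanced space.* Let $(\xi,t\xi)$ be elementary, and let $A$ be the support of $\xi$. By (A3) there is a set $B$ of $|A|-1$ rows such that $\xi$ spans the kernel of $t_{BA}$. Let $n_s$ be the number of rows of $B$ in $Y_1\cup\dots\cup Y_s$.

When the rows of stages before $s$ are omitted from $t_{BA}$, the kernel has dimension at most $1+n_{s-1}$. It contains the restriction of $\xi$ to each component of the remaining submatrix. So there are at most $1+n_{s-1}$ components, and each contains at most one row of $Y_s$. Hence $n_s\le2n_{s-1}+1$, and $|A|\le2^D$. By (A3) and the hypothesis on the minors, the space is $\kappa$-balanced for some $\kappa$.

*Property (R) holds.* Let $z-a\in W$. Choose Borel representatives such that $|a|\le\|a\|$ everywhere and $w=z-a$ satisfies
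$$w(j)+\sum_it(i,j)\,w(i)=0\quad\text{for every column }j.\tag{3}$$
Let $Z$ be the set of all functions $z'$, measurable or not, that lie between $0$ and $z$, satisfy $|z'|\le\kappa\|a\|$, and make $z'-a$ a solution of (3). By Lemma 3, any finite number of these equations can be satisfied within the bounds. By Tychonoff's theorem, $Z$ is nonvoid and compact.

We find a Borel member stage by stage. Suppose that Borel values have been fixed on $Y_1,\dots,Y_{s-1}$, and that the set $Z_s$ of members of $Z$ with these values is nonvoid. For $i\in Y_s$ put
$$f(i)=\min\{z'(i):z'\in Z_s\}.$$
The set $Z_s$ is a product over the components of the remaining graph. By Lemma 10, a single member of $Z_s$ equals $f$ on all of $Y_s$.

By compactness, $f(i)>c$ exactly when finitely many of the equations (3), together with the bounds and the fixed values, are inconsistent with $z'(i)\le c$. This is a Borel condition on $i$ and the columns concerned. So $\{f>c\}$ is analytic, and $f$ agrees with a Borel function off a null set. Delete this set and the adjacent columns. Doing so only removes constraints, and we pass to the next stage.

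After $D$ stages the values on the rows are Borel, and (3) makes the values on the columns Borel. Thus (R) holds, and Prop. 1 gives (c₁). Theorem 2 is proved.

**Corollary** - *Let $1\le p<\infty$, and let $T$ be the sum of a bounded multiplication operator and a nonzero compact operator $K$ on $L^p[0,1]$. Then, for some signs and some data, at least one of the two programs is feasible and their values differ.*

Otherwise $T$, and hence $K$, has a matrix. Choose a set $A$ of positive measure and an interval $B$ such that each column $j\in A$ of $K$ has exactly one nonzero entry in $B$, at $\tau(j)$ say, of modulus at least some $\epsilon>0$. The image under $\tau$ of the measure on $A$ is nonatomic. Take functions $y_n$ on $B$ that are independent symmetric signs for this measure, normalized. The $K'y_n$ are then at mutual distances bounded away from zero, which contradicts compactness. Q.E.D.

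Question: Theorem 2 is proved for graphs of bounded operators. Does every totally closed subspace of $L^1$ arise as a reduction of such a totally closed graph?

## § Appendix - Standard results used

(A1) If a Banach space is the sum of two closed convex cones, there is a $\kappa$ such that each $f$ is a sum of elements of the two cones having norms at most $\kappa\|f\|$. The proof is that of the open mapping theorem. Also, a closed subspace of $L^r$ has an element of maximal support: take a sequence whose supports exhaust that of the subspace, and sum it with small independent uniformly distributed coefficients.

(A2) (Stegall[9]) Let a function be lower semicontinuous and bounded below on a nonvoid closed bounded convex subset of a reflexive space. Then it attains its minimum after the addition of a suitable continuous linear form of arbitrarily small norm. In Lemma 5 this is applied on a large ball to $\Phi-\ell_0$, with $\ell_0\ne0$. The growth of $\Phi$ makes the minimum global.

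(A3) Every vector in a subspace of $\mathbb R^n$ is a sum of elementary vectors whose signs conform to its own.[6] Let $(\xi,M\xi)$ be elementary in the graph of a matrix $M$, and let $A$ be the support of $\xi$. By minimality, $\xi$ spans the kernel of $M_{BA}$ for some set $B$ of $|A|-1$ rows. By Cramer's rule, the nonzero coordinates of $(\xi,M\xi)$ are, up to signs and a common factor, minors of $M$ of orders $|A|-1$ and $|A|$.

(A4) (Kellerer; Beiglböck, Goldstern, Maresch and Schachermayer[10]) A Borel subset of $\Omega^n$ is either negligible or has positive measure for some probability all of whose marginals are $\mu$.

(A5) (Galvin, Rival and Sands[11]) For all $s$ and $\ell$ there is an $N$ such that a graph containing a path with $N$ vertices contains either a complete bipartite subgraph $K_{s,s}$ or an induced path with $\ell$ vertices.

(A6) The following hold in standard Borel spaces.[12] Analytic sets are universally measurable. A Borel relation with countable sections has a Borel projection and is a countable union of graphs of Borel functions. The classes of a Borel equivalence relation with finite classes can be enumerated in a Borel manner. A Borel graph of bounded degree has a Borel coloring with finitely many colors; in §5 this is applied to a power of the incidence graph.

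## Footnotes

[1] D. Bratton, *The duality theorem in linear programming*, Cowles Commission Discussion Paper, Mathematics No. 427 (1955). See §1, Theorem 1 (which sharpens a theorem of L. Hurwicz), the Question after Theorem 2, and Def. 1. Our form of the two programs is essentially that of his Theorem 4.

[2] R. J. Duffin, *Infinite programs*, Ann. of Math. Studies 38 (1956); K. S. Kretschmer, *Programmes in paired spaces*, Canad. J. Math. 13 (1961); E. J. Anderson and P. Nash, *Linear Programming in Infinite-Dimensional Spaces* (1987). The obstruction in Lemma 8(2) is the one behind Gale's example; see C. Zălinescu, arXiv:2205.12631.

[3] H. Mirkil, *New characterizations of polyhedral cones*, Canad. J. Math. 9 (1957); V. Klee, *Some characterizations of convex polyhedra*, Acta Math. 102 (1959).

[4] P. G. Casazza, *Characterizing Hilbert space frames with the subframe property*, Illinois J. Math. 41 (1997). The version with uniform bounds is O. Christensen's notion of a Riesz frame.

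[5] M. Briański, M. Koutecký, D. Král', K. Pekárková and F. Schröder, *Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming*, arXiv:2202.05299, Theorem 5. The bound on elementary vectors in §8 parallels the bounds on Graver bases, due to Koutecký, Levin and Onn, that are quoted there.

[6] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952); R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in *Combinatorial Mathematics and Its Applications* (1969); F. Ekbatani, B. Natura and L. A. Végh, *Circuit imbalance measures and linear programming*, in *Surveys in Combinatorics 2022*.

[7] The proof is modeled on the extreme-point proof of Lyapunov's convexity theorem, due to J. Lindenstrauss (1966) and extended by J. F. C. Kingman and A. P. Robertson (1968). That argument needs bounded perturbations. The function $\Phi$ serves to do without them.

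[8] N. J. Kalton, *The endomorphisms of $L_p$ $(0\le p\le1)$*, Indiana Univ. Math. J. 27 (1978). The matrix in §5 has the form of S. Kwapień's representation (1973) of the operators on $L^0$.

[9] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann. 236 (1978).

[10] M. Beiglböck, M. Goldstern, G. Maresch and W. Schachermayer, *Optimal and better transport plans*, J. Funct. Anal. 256 (2009), arXiv:0802.0646, Proposition 2.1. It rests on H. G. Kellerer's duality theorem.

[11] F. Galvin, I. Rival and B. Sands, *A Ramsey-type theorem for traceable graphs*, J. Combin. Theory Ser. B 33 (1982).

[12] A. S. Kechris, *Classical Descriptive Set Theory* (1995); A. S. Kechris, S. Solecki and S. Todorcevic, *Borel chromatic numbers*, Adv. Math. 141 (1999).
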